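# The J-Homomorphism Decides What Invertible Neural Networks Can Approximate on Thin Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling-based invertible neural networks are known to approximate every diffeomorphism whose domain is diffeomorphic to $\mathbb R^d$. We study how much of this survives when the domain is a neighborhood of a $k$-dimensional manifold or complex. For $\lfloor d/2\rfloor+k<p<d-2$, we give a complete answer in the Sobolev norm $W^{1,p}$: a diffeomorphism can be approximated if and only if the $J$-homomorphism annihilates the homotopy class of its Jacobian. For example, the $n$-th iterate of the quaternionic coupling $(x,y,z)\mapsto(x,xy,z)$ on $\{x\ne0\}$ can be approximated exactly when $24$ divides $n$. For $p>d-1$, no iterate can be approximated. The lower bounds hold regardless of depth, width, and layer design. The approximators are constructed by surgery theory.

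## 1 Introduction

Teshima et al. [1] proved that coupling-based invertible neural networks (INNs) approximate diffeomorphisms $f:U\to f(U)\subset\mathbb R^d$ in $L^p$ and, for suitable layers, uniformly. Ishikawa et al. [2] extended this to Sobolev norms, which also control the Jacobian. Both works assume that $U$ is diffeomorphic to $\mathbb R^d$. This excludes a target that is specified only near a closed data manifold of positive dimension.

The assumption matters because a network is invertible on all of $\mathbb R^d$, while the target need not extend to such a map. Knots and links obstruct uniform approximation [3, 4], and linking also constrains limits in $W^{1,p}$ for $p>\lfloor d/2\rfloor$ [6, 7]. These arguments give necessary conditions, but do not identify the approximable maps.

We identify them for neighborhoods of sets whose dimension is too low to allow knotting or linking. The only remaining invariant is the homotopy class of $Df$, which we call the *twist*. A nonzero twist prevents exact representation by a diffeomorphism of $\mathbb R^d$. It turns out to prevent approximation only some of the time.

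**Our contributions.**

1. For $\lfloor d/2\rfloor+k<p<d-2$, we show that the exact obstruction to $W^{1,p}$-approximation is the image of the twist in a finite group.
2. We show that this criterion fails for $p>d-1$ and for uniform approximation. Hence the bound $d-2$ cannot be raised by more than one.
3. We characterize the thin domains on which universality holds in the first range. On one of them, it holds for every $p<d-2$ but fails in the supremum norm for every architecture.

## 2 Preliminary and goal

Throughout, $k\ge1$, $d\ge\max\{6,2k+2\}$, and $1\le p<\infty$. Smooth means $C^\infty$.

### 2.1 Networks and approximation

As in [1], $\mathrm{INN}_{\mathcal G}$ is the set of finite compositions of invertible affine maps and layers from $\mathcal G$. We assume that the layers are locally Lipschitz homeomorphisms of $\mathbb R^d$.

For a connected open set $U$, let $\mathcal D^2(U)$ be the set of $C^2$-diffeomorphisms $f:U\to f(U)\subset\mathbb R^d$ with $\det Df>0$. The sign condition loses nothing, since networks can be composed with a reflection. Put
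$$\|f\|_{1,p,K}=\|f\|_{L^p(K)}+\|Df\|_{L^p(K)}.$$

**Definition 1 (Approximability).** A map $f\in\mathcal D^2(U)$ is *$W^{1,p}$-approximable* by a class $\mathcal M$ if $\inf_{g\in\mathcal M}\|f-g\|_{1,p,K}=0$ for every compact $K\subset U$. The class is *$W^{1,p}$-universal on $U$* if this holds for all $f\in\mathcal D^2(U)$. The supremum norm gives the corresponding sup notions.

We call $\mathrm{INN}_{\mathcal G}$ *expressive* if it is $W^{1,p}$-universal on $\mathbb R^d$. Networks of $C^2$ single-coordinate couplings are expressive by [1, Theorem 4], and parametrized examples are given in [2].

### 2.2 Goal: thin domains and their twists

**Definition 2 (Thin domain).** A connected open set $U\subset\mathbb R^d$ is *$k$-thin* if it is diffeomorphic to the interior of a compact smooth manifold built from handles of index at most $k$.

Tubular neighborhoods of closed connected $k$-manifolds are $k$-thin. So are open regular neighborhoods of finite connected $k$-complexes, and the complement of a linear subspace of codimension $k+1$.

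Let $SG_n$ be the space of degree-one self-maps of $S^n=\mathbb R^n\cup\{\infty\}$ that fix $\infty$. It contains $SO(n)$. Letting $n\to\infty$ gives spaces $SO\subset SG$ and a homomorphism between abelian groups of homotopy classes,
$$J:[U,SO]\longrightarrow[U,SG].$$
For $i\ge1$, $\pi_i(SG)$ is the stable homotopy group of spheres $\pi_i^s$. Hence $[U,SG]$ is finite when $U$ is thin.

**Definition 3 (Twist).** The *twist* of $f\in\mathcal D^2(U)$ is the class $\alpha_f=[Df]\in[U,SO]$, defined through $GL^+(d)\simeq SO(d)\subset SO$.

**Our goal** is to decide approximability from $\alpha_f$.

## 3 Main results

In this section, $U$ is $k$-thin and $f\in\mathcal D^2(U)$.

### 3.1 First main result: a criterion for approximability

**Theorem 1.**

**(A)** If $J\alpha_f=0$ and $p<d-2$, then $f$ is $W^{1,p}$-approximable by smooth diffeomorphisms of $\mathbb R^d$, and hence by every expressive $\mathrm{INN}_{\mathcal G}$.

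**(B)** If $J\alpha_f\ne0$ and $p>\lfloor d/2\rfloor+k$, then there are a compact $K\subset U$ and $\varepsilon>0$ such that $\|f-g\|_{1,p,K}\ge\varepsilon$ for every locally Lipschitz homeomorphism $g$ of $\mathbb R^d$.

Part (A) is proved in Appendices A–C, and part (B) in Appendix D.

### 3.2 Second main result: the criterion fails above $d-1$

Let $\mathrm{Top}(d)$ be the group of homeomorphisms of $\mathbb R^d$ fixing the origin.

**Theorem 2.** Suppose that $f$ is sup-approximable by homeomorphisms of $\mathbb R^d$, or $W^{1,p}$-approximable by locally Lipschitz ones for some $p>d-1$. Then $Df:U\to\mathrm{Top}(d)$ is null-homotopic. In particular, $\alpha_f$ has finite order.

**Implications.** Let $\mathbb H$ denote the quaternions.

**Corollary 1.** For $d\ge11$ and $n\ge1$, consider
$$f_n(x,y,z)=(x,\;x^ny,\;z)\qquad\text{on }(\mathbb H\setminus\{0\})\times\mathbb H\times\mathbb R^{d-8}.$$
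Approximability by an expressive $\mathrm{INN}_{\mathcal G}$ is as follows.

| Norm | $f_n$ is approximable |
|---|---|
| $W^{1,p}$ with $\lfloor d/2\rfloor+3<p<d-2$ | if and only if $24$ divides $n$ |
| $W^{1,p}$ with $p>d-1$, or sup | for no $n$ |

**Corollary 2.**

(i) For $\lfloor d/2\rfloor+k<p<d-2$, an expressive $\mathrm{INN}_{\mathcal G}$ is $W^{1,p}$-universal on $U$ if and only if $J$ vanishes on $[U,SO]$.

(ii) Let $d\ge8$, and let $U$ be an open regular neighborhood of the complex obtained by attaching a $3$-cell to $S^2$ with degree $5$. Every expressive $\mathrm{INN}_{\mathcal G}$ is $W^{1,p}$-universal on $U$ if $p<d-2$. No $\mathrm{INN}_{\mathcal G}$ is sup-universal on $U$, or $W^{1,p}$-universal on $U$ with $p>d-1$.

These three statements are proved in Appendix E.

## 4 Proof outline

### 4.1 Proof outline for Theorem 1(A)

We cancel the twist of $f$ by a diffeomorphism that is the identity on most of the region of interest. Its derivative may be very large, but we keep it bounded on a fine grid of codimension three. Define
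$$Y=\{x\in\mathbb R^d:\text{ at least three coordinates of }x\text{ lie in }\mathbb Z+\tfrac12\}.$$
A *core* of $U$ is a compact manifold $M\subset U$ obtained by deleting an open boundary collar from the manifold in Definition 2. A *block* is a cube $\prod_i[z_i,z_i+2]$ with $z\in2\mathbb Z^d$.

**Proposition 1.** Let $M$ be a core, let $L\subset\operatorname{int}M$ be a finite union of blocks, and let $\beta\in[M,SO]$ satisfy $J\beta=0$. For $h\in\{\frac12,\frac13,\dots\}$, let $T_h$ be the union of the cubes $\prod_i[z_i+\frac h2,\,z_i+2-\frac{3h}2]$ over the blocks of $L$. There are a constant $C$, independent of $h$, and orientation-preserving smooth diffeomorphisms $E_h:M\to M$ such that:

1. $E_h$ is homotopic to the identity and $[DE_h]=\beta$;
2. $E_h$ is the identity near $T_h$;
3. $|DE_h|\le C$ at all points of $hY$ at distance at least $h$ from $\mathbb R^d\setminus L$.

The approximator is built in three steps.

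**Step 1. Cancel the twist.** Take $\beta=-\alpha_f$. Then $f\circ E_h$ has zero twist and extends to a diffeomorphism of $\mathbb R^d$.

**Step 2. Avoid the large derivatives.** Precompose with a map that collapses the complement of $T_h$ onto $hY$. This map is singular on a two-dimensional set, so it has finite energy for $p<d-2$. The composition agrees with $f$ outside a set of volume $O(h)$.

**Step 3. Restore invertibility.** The collapse has a diagonally dominant Jacobian. Mollifying it and adding a small multiple of the identity gives a diffeomorphism.

To prove Proposition 1, we turn a null-homotopy of $J\beta$ into a framed cobordism. Surgery makes this cobordism a product near $Y$, one grid cell at a time. No surgery obstruction arises, because the complement of $Y$ in each cell is simply connected. Reflecting finitely many such products then gives arbitrarily fine grids with the same derivative bound.

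### 4.2 Proof outline for the lower bounds

For Theorem 1(B), we move a small pair of linked spheres along a $k$-complex in $U$. Each sphere sweeps out a set of dimension less than $p$, where Sobolev convergence is generically uniform. The resulting family of linking maps determines $J\alpha_f$. For Theorem 2, convergence is uniform on all compact sets, and classical results on topological bundles apply.

## 5 Related work and discussions

### 5.1 Relation to approximation by invertible maps

The closest positive results for networks are [1, 2], which treat domains diffeomorphic to $\mathbb R^d$. In $L^p$, the flexibility of diffeomorphisms goes back to Brenier and Gangbo [5]. Puthawala et al. [3] and Ren and Lim [4] study knotting and linking obstructions for networks.

Restricting a Sobolev homeomorphism to linked spheres is an idea of Hencl and Malý [6], also used by Bouchala, Hencl, and Zhu [7]. Theorem 1(B) is a parametrized version of it. Campbell, Hencl, and Tengvall [8] exhibit flexibility for $p<\lfloor d/2\rfloor$, where that argument is unavailable. To our knowledge, neither flexibility of twists up to $d-2$ nor the criterion of Theorem 1 has appeared before.

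### 5.2 Origin of the techniques

The principle that codimension three reduces geometry to homotopy theory is due to Browder, Casson, Haefliger, Sullivan, and Wall; see [9, §11]. Surgery performed cell by cell is developed by Quinn [10]. The number $24$ similarly governs which immersions of $S^3$ in $\mathbb R^5$ deform to embeddings [11]. Our collapse is a form of the homogeneous extension used by Bethuel [12]. Theorem 2 is a short consequence of classical topology, and the main new step is Theorem 1(A).

## 6 Conclusion

On thin domains, the approximation power of expressive INNs is determined by the $J$-homomorphism for $\lfloor d/2\rfloor+k<p<d-2$. We have not decided the approximability of $f_{24}$ for $d-2\le p\le d-1$, and we do not claim that the exponent in Theorem 1(B) is the least possible. The construction gives no bound on network size.

## Appendix A. Embeddings of thin domains

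Every compact subset of $U$ lies in the interior of a core $M$. The inclusion $M\subset U$ is a homotopy equivalence, and $M$ has the homotopy type of a finite simplicial complex of dimension at most $k$. Read upside down, the handle decomposition builds $M$ from $\partial M$ with handles of index at least $d-k\ge3$. Hence $\partial M$ is connected and $\pi_1(\partial M)\to\pi_1(M)$ is an isomorphism.

The following lemma is standard.

**Lemma 1.** (a) An orientation-preserving smooth embedding $F:M\to\mathbb R^d$ with $[DF]=0$ extends to a diffeomorphism of $\mathbb R^d$. (b) Every element of $[U,SO]$ is the twist of some $f\in\mathcal D^2(U)$.

*Proof.* By the immersion theorem in codimension zero [13], the derivative identifies regular homotopy classes of orientation-preserving immersions $M\to\mathbb R^d$ with $[M,SO(d)]$. This set equals $[M,SO]$ because $k\le d-2$.

Take a Morse function giving the handle decomposition, and let $X_0$ be the union of its descending manifolds. It is compact and is a finite union of submanifolds of dimension at most $k$. The downward gradient flow shrinks $M$ into any neighborhood of $X_0$.

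For (a), take a regular homotopy from the inclusion to $F$. Its stages are uniformly locally injective, and this persists under $C^1$-small perturbations. Since $2k+1<d$, a generic perturbation relative to the ends makes every stage injective on $X_0$. By compactness, all stages are then injective on a common neighborhood of $X_0$. Shrinking $M$ into this neighborhood shows that $F$ is isotopic to the inclusion. The isotopy extension theorem finishes the proof.

For (b), apply the same argument to a single immersion in the given class. This gives an embedding of $M$. Precompose it with the embedding $U\to M$ that shrinks along the collar. ∎

## Appendix B. Proof of Proposition 1

We use three classical results.

**Fact 1 ($\pi$–$\pi$ theorem [9, Theorem 3.3]).** Let $V$ be a compact connected smooth manifold of dimension at least $6$. Let $\partial V=V_0\cup V_1$, where $V_0,V_1$ meet in their common boundary. Assume that $V_1$ is nonempty and connected and that $\pi_1(V_1)\to\pi_1(V)$ is an isomorphism. Let $\phi:(W;W_0,W_1)\to(V;V_0,V_1)$ be a degree-one map from a compact stably framed manifold, restricting to a simple homotopy equivalence $(W_0,\partial W_0)\to(V_0,\partial V_0)$. Then $\phi$ is framed cobordant, relative to $W_0$, to a simple homotopy equivalence of triads.

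**Fact 2 (Relative $s$-cobordism theorem [14]).** Consider a compact smooth cobordism of dimension at least $6$ whose ends include by simple homotopy equivalences. Any product structure on its side boundary extends to a product structure on the cobordism.

**Fact 3 (see [15]).** The map $J:\pi_1(SO)\to\pi_1^s=\mathbb Z/2$ is an isomorphism; write $\eta$ for the generator of $\pi_1^s$. We have $\pi_2(SO)=0$, and $\eta^2$ generates $\pi_2^s=\mathbb Z/2$. The group $\pi_3(SO)=\mathbb Z$ is generated by left multiplication by unit quaternions, and $J$ maps it onto $\pi_3^s=\mathbb Z/24$.

As usual in surgery, all data on a manifold with corners are taken to be products in collars of its faces. Such data glue smoothly along faces and survive the rounding of corners.

### B.1 From null-homotopies to diffeomorphisms

Let $I=[0,1]$, and let $n$ be large compared with $d$. Let $\mathcal F$ be the space of pairs $(a,t)$, where $a\in SO(n)$ and $t$ is a path in $SG_n$ from the identity to $a$. This is the homotopy fiber of $SO(n)\to SG_n$. Its base point $*$ consists of the identity and the constant path.

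Let $Z$ be a compact manifold with corners. A map $\tau=(a,t):Z\to\mathcal F$ gives a map $t:Z\times I\times S^n\to S^n$ with
$$t(x,0,v)=v,\qquad t(x,1,v)=a(x)v.$$
Its zero set $W=t^{-1}(0)$ is a compact subset of $Z\times I\times\mathbb R^n$.

Suppose that $a$ is smooth, and that $t$ is smooth near $W$ and transverse to $0$. A *trivialization* of $\tau$ over $Z$ is a diffeomorphism $\lambda:Z\times I\to W$ such that
$$\lambda(x,0)=(x,0,0),\qquad \lambda(x,1)=(e(x),1,0)$$
for a diffeomorphism $e$ of $Z$. For each face $Z'$, we require $\lambda(Z'\times I)$ to be the part of $W$ over $Z'$. We call $e$ the *end map*. The constant map $*$ has the *standard* trivialization $\lambda(x,s)=(x,s,0)$.

**Lemma 2.** If $Z\subset\mathbb R^d$ has dimension $d$, then $e$ is homotopic to the identity, preserves orientation, and satisfies $[De]=[a]$ in $[Z,SO]$.

*Proof.* Projecting $\lambda$ to $Z$ gives a homotopy from the identity to $e$. For $w\in W$, let $B(w)$ be the right inverse of $Dt(w)$ with image normal to $W$. The square matrices
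$$\big[\,D\lambda(x,s)\ \big|\ B(\lambda(x,s))\,\big]$$
are invertible. At $s=0$ they are block triangular with diagonal blocks $\mathrm{Id}$, a positive scalar, and $\mathrm{Id}$. At $s=1$ they are block triangular with diagonal blocks $De(x)$, a positive scalar, and $a(e(x))^{-1}$. Thus $\det De>0$ and $[De]=[a\circ e]=[a]$. ∎

**Lemma 3.** Let $Z\subset\mathbb R^j$ be a compact connected $j$-manifold with $6\le j\le d$ and $\partial Z=Z_0\cup Z_1$, where $Z_0,Z_1$ meet in their common boundary. Assume that $Z_1$ is nonempty and connected and that $\pi_1(Z_1)\to\pi_1(Z)$ is an isomorphism. Let $\tau:Z\to\mathcal F$. After a homotopy of $\tau$ relative to $Z_0$, any given trivialization $\lambda$ over $Z_0$ extends over $Z$.

*Proof.* Make $\tau$ smooth and transverse as above, relative to $Z_0$. Then $W$ is framed by $Dt$. The projection $\phi:W\to Z\times I$ is a diffeomorphism over $Z\times\partial I$, so it has degree one.

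Over $Z_0\times I$, write $\phi\lambda(x,s)=(H(x,s),u(x,s))$. We can deform $u$ linearly to $s$, and then deform $H(x,s)$ through $H(x,rs)$, $0\le r\le1$, to $x$. Thus $\phi\lambda$ is homotopic to the identity through face-preserving maps. Consequently, $\phi$ is a simple homotopy equivalence over every face of
$$V_0=(Z_0\times I)\cup(Z\times\partial I).$$
By the sum formula for Whitehead torsion, it is one over the pair $(V_0,\partial V_0)$.

Apply Fact 1 with $V=Z\times I$ and $V_1=Z_1\times I$. We obtain a framed cobordism, fixed over $V_0$, to a simple homotopy equivalence
$$(W';W_0',W_1')\to(V;V_0,V_1).$$
Since $n$ is large, this cobordism embeds with framed normal bundle in $V\times I\times\mathbb R^n$, extending the given embeddings. The Pontryagin–Thom construction turns it into a homotopy of $t$ relative to $V_0$, after which the zero set is $W'$.

Now $W_1'$ is a $j$-dimensional $s$-cobordism on $Z_1$, and $\lambda$ is a product structure on its side boundary. Fact 2 extends $\lambda$ over $Z_1\times I$. Applying Fact 2 again, to $W'$, extends it over $Z\times I$. ∎

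### B.2 A neighborhood of the grid

A *cell* is a closed face, of any dimension, of the unit cubical grid. A *wall* is a hyperplane on which one coordinate is a fixed integer. Let $\Sigma$ be the union of the $2$-cells, and put
$$\sigma(x)=2\sum_i\operatorname{dist}(x_i,\mathbb Z).$$
This function is affine on each simplex of the barycentric subdivision and equals $j$ at the center of a $j$-cell. The sets $\Sigma$ and $Y$ are the full subcomplexes on the vertices with $\sigma\le2$ and $\sigma\ge3$, respectively. The rest of $\mathbb R^d$ is therefore fibered by segments from $\Sigma$ to $Y$. Each segment lies in a cell and crosses $\{\sigma=5/2\}$ once.

To insert collars, choose a smooth nondecreasing $\kappa:\mathbb R\to\mathbb R$ that commutes with the reflections in the points of $\frac12\mathbb Z$. Require it to be constant near each such point, with $\kappa'>0$ wherever $\kappa\notin\frac12\mathbb Z$. Apply $\kappa$ coordinatewise. Then $\sigma\circ\kappa$ is smooth and has only integer critical values, so
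$$N=\{\sigma\circ\kappa\ge5/2\}$$
is a smooth manifold with boundary. It has the following properties.

**(N1)** $N$ is invariant under reflection in each wall and is a product near each wall.

**(N2)** For each cell $\rho$, the set $N\cap\rho$ is a regular neighborhood of $Y\cap\rho$ in $\rho$. Composing $\kappa$ with a stretch along the segments gives a map $r:\mathbb R^d\to\mathbb R^d$ that sends each cell into itself and $N$ into $Y$.

**(N3)** If $\dim\rho\ge3$, then $N\cap\rho$ is contractible, and $\partial N\cap\rho$ is nonempty, connected, and simply connected.

For (N3), note first that $Y\cap\rho$ is a cone. The segments show that $\partial N\cap\rho\simeq\rho\setminus(\Sigma\cup Y)$. Since $\Sigma\cap\rho\subset\partial\rho$, the latter space is homotopy equivalent to $(\operatorname{int}\rho)\setminus Y$. This is connected and simply connected because $Y\cap\rho$ has codimension three.

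### B.3 Construction of $E_h$

Let $Q$ be the union of the disjoint cubes $\prod_i[z_i,z_i+1]$, one for each block of $L$. Let $L^{(5)}$ be the union of the cells of $L$ of dimension at most five.

**Step 1. Dispose of the low dimensions.** Since $J\beta=0$, there is a map $\tau=(a,t):M\to\mathcal F$ with $[a]=\beta$. By Fact 3 and the homotopy exact sequence, $\mathcal F$ is connected, $\pi_2(\mathcal F)=0$, and
$$\pi_1(\mathcal F)\cong\pi_1(\Omega SG)=\pi_2^s=\mathbb Z/2.$$

We first arrange that $\tau$ is trivial on $\pi_1$. Consider
$$\mathbb{RP}^\infty\longrightarrow SO\longrightarrow SG\simeq\Omega_0^\infty S^\infty\longrightarrow\Omega^{\infty+1}S^\infty\simeq\Omega SG.$$
The first map sends a line to its reflection times a fixed reflection. The last is composition with $\eta$. The composite takes the generator of $\pi_1$ to $\eta^2$, so it is an isomorphism on $\pi_1$. Hence $\tau_*:\pi_1(M)\to\mathbb Z/2$ is also induced by a map $M\to\Omega SG_n$. Concatenating these loops with the paths $t$ leaves $a$ unchanged and makes $\tau_*=0$.

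Now $\tau$ lifts to the universal cover of $\mathcal F$, which is $2$-connected. We can therefore deform it to equal $*$ first on $Q$, and then also on the two-dimensional complex $Y\cap L^{(5)}$. Replace $\tau|_L$ by the homotopic map $\tau\circ r$ and extend the homotopy to $M$. We obtain
$$\tau=*\qquad\text{on }Q\cup(N\cap L^{(5)}).$$

**Step 2. Trivialize cell by cell.** We construct compatible trivializations over $N\cap\rho$ for the cells $\rho\subset L$, in order of increasing dimension. If $\dim\rho\le5$ or $\rho\subset Q$, use the standard trivialization.

For any other cell, the trivializations over its facets glue to one over $N\cap\partial\rho$. By (N3), Lemma 3 applies with
$$Z=N\cap\rho,\qquad Z_0=N\cap\partial\rho,\qquad Z_1=\partial N\cap\rho.$$
Extend the resulting homotopy of $\tau$ to $M$, relative to $Q$ and the cells already treated. Before treating each cell, deform $\tau$ relative to its boundary so that it is a product in the collars of its facets.

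After finitely many steps, we have a trivialization over $N\cap L$ that preserves all cells and is a product near the walls. It is standard over $N\cap Q$. Let $C$ bound the derivative of its end map. Nothing so far depends on $h$.

**Step 3. Refine by reflection.** Let $\varphi_h:\mathbb R\to\mathbb R$ be affine between consecutive points of $h\mathbb Z$, with $\varphi_h(x+2)=\varphi_h(x)+2$. Let its values at $0,h,2h,\dots,2-h,2$ be
$$0,1,0,1,\dots,0,1,2.$$
This is consistent because $2/h$ is even. Put $\Phi_h(x)=(\varphi_h(x_i))_i$.

The map $\Phi_h$ sends each block into itself, so $\Phi_h|_L$ is homotopic to the identity. It maps each cube of the grid $h\mathbb Z^d$ onto a unit cube by a similarity, and $\Phi_h^{-1}(N)=hN$ by (N1). It also maps
$$Q_h=\bigcup_{\text{blocks of }L}\ \prod_i[z_i,z_i+2-h]$$
into $Q$.

Extend $\tau\circ\Phi_h|_L$ to a map $\tau_h:M\to\mathcal F$ homotopic to $\tau$. On each small cube, transport the trivialization from Step 2 by the similarity. These trivializations agree on common faces, and they glue smoothly because they are products near the walls. We obtain a trivialization of $\tau_h$ over $hN\cap L$.

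Conjugation by a similarity preserves the norm of a derivative, so the end map still has derivative at most $C$. Moreover, $\tau_h=*$ on $Q_h$, and the trivialization is standard over $hN\cap Q_h$. Extend it over $Q_h$ by the standard one.

**Step 4. Extend over the core.** Obtain $L'$ and $Q_h'$ from $L$ and $Q_h$ by deleting the points within a small max-norm distance of their complements. Choose this distance less than both the collar width and $h/(2d)$. The trivialization restricts to the manifold
$$A=(hN\cap L')\cup Q_h',$$
whose corners we round.

By (N2), $A$ is a regular neighborhood in $\operatorname{int}M$ of the union of finitely many disjoint cubes and a polyhedron of codimension three. Removing such a set changes neither connectedness nor $\pi_1$. Thus $Z=M\setminus\operatorname{int}A$ is connected, and the inclusions induce
$$\pi_1(\partial M)\cong\pi_1(Z)\cong\pi_1(M).$$
Lemma 3, with $Z_0=\partial A$ and $Z_1=\partial M$, extends the trivialization over $M$ after a homotopy relative to $A$.

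Let $E_h$ be its end map. Lemma 2 gives property 1. The points named in properties 2 and 3 lie in the interior of $A$, so those properties follow from Step 3. ∎

## Appendix C. Proof of Theorem 1(A)

A *dual cube* is a closed cube of side $h$ centered at a point of $h\mathbb Z^d$.

**Lemma 4.** Let $p<d-2$, and let $T$ be a finite union of dual cubes. There is $c\in W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ such that:

1. $c$ maps each dual cube into itself, and almost every point outside $T$ into $hY$;
2. $c$ is the identity on each dual cube contained in $\operatorname{int}T$;
3. the integral of $|Dc|^p$ over each dual cube is at most $C_{d,p}h^d$;
4. $c$ is a $W^{1,p}_{\rm loc}$-limit of a locally uniformly bounded sequence of smooth diffeomorphisms of $\mathbb R^d$.

*Proof.* By scaling, take $h=2$. Write $x=z+y$ with $z\in2\mathbb Z^d$ and $y\in[-1,1]^d$. Let $m(x)$ be the third largest of $|y_1|,\dots,|y_d|$, and set
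$$R(x)=\max\big\{m(x),\ \min\{1,\operatorname{dist}_\infty(x,\mathbb R^d\setminus T)\}\big\}.$$
The function $R$ takes values in $[0,1]$ and is $1$-Lipschitz for the max-norm. Hence $\sum_j|\partial_jR|\le1$ almost everywhere. Where $R>0$, define
$$c_i(x)=z_i+\max\{-1,\min\{1,y_i/R(x)\}\}.$$
The formulas agree on common faces of dual cubes. Outside $T$ we have $R=m$, so at least three coordinates of $c(x)$ are odd integers. On a dual cube inside $\operatorname{int}T$ we have $R=1$. This proves 1 and 2.

The map $c$ is bounded on each cube and locally Lipschitz off the two-dimensional set $\{m=0\}$, which almost every axis-parallel line misses. It satisfies $|Dc|\le C_d/m$. In one cube, $\{m\le s\}$ has volume at most $C_ds^{d-2}$, so $m^{-p}$ is integrable. This proves $c\in W^{1,p}_{\rm loc}$ and 3.

Almost everywhere, the $i$-th row of $Dc$ is either zero or
$$\frac1R\Big(\mathbf e_i-\frac{y_i}R\nabla R\Big)\qquad\text{with }|y_i|<R.$$
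In both cases, $\partial_ic_i\ge\sum_{j\ne i}|\partial_jc_i|$. This condition is convex, so mollification preserves it. For a standard mollifier $\omega_\delta$, the map
$$c^\delta=c*\omega_\delta+\delta\,\mathrm{Id}$$
therefore has a strictly diagonally dominant Jacobian, which is invertible. It is proper because $c-\mathrm{Id}$ is bounded. A proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. Letting $\delta\to0$ proves 4. ∎

*Proof of Theorem 1(A).* Fix a compact $K\subset U$ and a core $M$ containing it in its interior. By $C^1$-approximation, we may assume that $f|_M$ is a smooth embedding. After dilating the domain, there is a finite union of blocks $L$ with $K\subset\operatorname{int}L$ and $L\subset\operatorname{int}M$.

Apply Proposition 1 with $\beta=-\alpha_f$. Since $E_h$ is homotopic to the identity,
$$[D(f\circ E_h)]=\alpha_f+\beta=0.$$
By Lemma 1(a), $f\circ E_h$ extends to a diffeomorphism $G_h$ of $\mathbb R^d$. The set $T_h$ is a union of dual cubes. Let $c_h$ be the map of Lemma 4 for $T=T_h$, and put $g_h=G_h\circ c_h$.

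For small $h$, every dual cube meeting $K$ is at distance at least $h$ from $\mathbb R^d\setminus L$. On these cubes, $c_h$ takes values in $T_h\cup hY$ almost everywhere. Proposition 1 therefore gives
$$|g_h|\le\sup_M|f|,\qquad |Dg_h|\le C'|Dc_h|,$$
with $C'$ independent of $h$.

On the dual cubes contained in $\operatorname{int}T_h$, we have $g_h=f$. The remaining dual cubes meeting $K$ lie within distance $O(h)$ of the block boundaries, so there are $O(h^{1-d})$ of them. Lemma 4(3) yields
$$\|g_h-f\|_{1,p,K}^p=O(h).$$
For fixed $h$, Lemma 4(4) and the smoothness of $G_h$ show that the diffeomorphisms $G_h\circ c_h^\delta$ converge to $g_h$ in $\|\cdot\|_{1,p,K}$. Choose first $h$ and then $\delta$. ∎

## Appendix D. Proof of Theorem 1(B)

Choose a piecewise linear homotopy equivalence $\iota:X\to U$ from a finite simplicial complex of dimension at most $k$. Choose $\delta>0$ so that the closed $2\delta$-neighborhood $K$ of $\iota(X)$ lies in $U$.

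In the ball $B(0,\delta)$, take disjoint round spheres $S_1,S_2$ of dimensions $\lfloor d/2\rfloor$ and $d-1-\lfloor d/2\rfloor$, with linking number $\pm1$. On $P=S_1\times S_2$, the map
$$\gamma:P\to S^{d-1},\qquad\gamma(u,v)=\frac{u-v}{|u-v|},$$
then has degree $\pm1$. For a continuous injection $F:K\to\mathbb R^d$ and $|w|\le\delta$, define
$$\Gamma_{F,w}:X\times P\to\mathbb R^d\setminus\{0\},\qquad
\Gamma_{F,w}(x,u,v)=F(\iota(x)+w+u)-F(\iota(x)+w+v).$$
By compactness, $|\Gamma_{f,w}|\ge b>0$ uniformly in $w$.

Let $g$ be a locally Lipschitz homeomorphism of $\mathbb R^d$. For each simplex $\Delta$ of $X$ and $i=1,2$, the chain rule and Fubini's theorem give
$$\int_{|w|\le\delta}\big\|(g-f)(\iota(x)+w+u)\big\|^p_{W^{1,p}(\Delta\times S_i)}\,dw\le C\|g-f\|_{1,p,K}^p,$$
where the inner norm is taken in $(x,u)$. Since $\dim(\Delta\times S_i)<p$, Morrey's inequality gives a $w$ with
$$\sup|\Gamma_{g,w}-\Gamma_{f,w}|\le C'\|g-f\|_{1,p,K}.$$
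Here $C'$ does not depend on $g$. Suppose that $\|g-f\|_{1,p,K}<\varepsilon:=b/C'$. Then $\Gamma_{g,w}$ and $\Gamma_{f,w}$ are homotopic. We show that $J\alpha_f=0$.

Because $g$ is injective on all of $\mathbb R^d$, contracting $\iota$ in $\mathbb R^d$ deforms $\Gamma_{g,w}$ to a map independent of $x$. On the other hand, shrinking $w$ and the spheres, and rescaling, deforms $\Gamma_{f,w}$ to $Df(\iota(x))\gamma(u,v)$.

Since $\dim X\le d-2$, the map $Df\circ\iota$ is homotopic to a map $a:X\to SO(d-1)$. We let $SO(d-1)$ act on $S^{d-1}$ fixing a base point. Thus $a(x)\gamma(u,v)$ is homotopic to a map independent of $x$. Restricting to one point of $X$ identifies that map, up to homotopy, with $\gamma$.

Write $+$ for the addition of a disjoint base point, and define
$$\mu,\mu_0:X_+\wedge S^{d-1}\to S^{d-1},\qquad\mu(x,z)=a(x)z,\quad\mu_0(x,z)=z.$$
We have shown that $\mu\circ(1\wedge\gamma_+)\simeq\mu_0\circ(1\wedge\gamma_+)$, where $\gamma_+:P_+\to S^{d-1}$ extends $\gamma$.

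The product of spheres $P$ embeds as a hypersurface in $\mathbb R^d$. Its Pontryagin–Thom collapse is a stable map $S^{d-1}\to P_+$ of degree one. Composing it with $\gamma_+$ gives a stable self-map of $S^{d-1}$ of degree $\pm1$, which is an equivalence. Hence $\mu$ and $\mu_0$ are stably homotopic. Taking adjoints shows that $a:X\to SG$ is null-homotopic, that is, $J\alpha_f=0$. ∎

## Appendix E. Proofs of Theorem 2 and the corollaries

Let $\mathrm{Top}$ be the limit of the groups $\mathrm{Top}(n)$.

**Fact 4.**

(a) [16, Theorem 5.1] If $M\subset\operatorname{int}M'$ are cores, then every embedding $M'\to U$ sufficiently uniformly close to the inclusion restricts to an embedding of $M$ that is isotopic in $U$ to the inclusion.

(b) [17] The inclusion of $\mathrm{Top}(d)$ in the space $\mathcal E$ of origin-preserving embeddings $\mathbb R^d\to\mathbb R^d$ is a weak homotopy equivalence.

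(c) [18, Essay V] All groups $\pi_i(\mathrm{Top}/O)$ are finite. They are $\mathbb Z/2$ for $i=3$ and zero for $i=4$.

*Proof of Theorem 2.* We first reduce to uniform approximation. Fix a compact $K\subset U$ and a small mesh size $\delta$. Suppose that $p>d-1$ and that $g$ is sufficiently close to $f$ in $W^{1,p}$ near $K$. By Fubini's theorem and Morrey's inequality, some translate of the grid of mesh $\delta$ satisfies $|g-f|<\delta$ on the boundaries of all cubes meeting $K$. Since $g$ is open, it maps each cube into the convex hull of the image of its boundary. Hence $\sup_K|g-f|\le C_f\delta$.

Now take cores $M\subset\operatorname{int}M'$ and a homeomorphism $g$ uniformly close to $f$ on $M'$. Applying Fact 4(a) to $f^{-1}\circ g$ gives an isotopy of embeddings $F_s:M\to\mathbb R^d$ from $f|_M$ to $g|_M$.

Choose $\iota:X\to\operatorname{int}M$ as in Appendix D. Let $\theta$ be a diffeomorphism of $\mathbb R^d$ onto a sufficiently small ball, equal to the identity near $0$. Then
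$$x\longmapsto\big[v\mapsto F_s(\iota(x)+\theta(v))-F_s(\iota(x))\big]$$
is a homotopy of maps $X\to\mathcal E$. At $s=0$, rescaling deforms it to $Df\circ\iota$. At $s=1$, contracting $\iota$ in $\mathbb R^d$ deforms it to a constant. By Fact 4(b), $Df$ is null-homotopic in $\mathrm{Top}(d)$.

Thus $\alpha_f$ lies in the image of $[X,\Omega(\mathrm{Top}/O)]$, which is a finite group by Fact 4(c). ∎

*Proof of Corollary 1.* The domain is diffeomorphic to $S^3\times\mathbb R^{d-3}$, so it is $3$-thin. At a point $(x,0,0)$ with $|x|=1$, the Jacobian $Df_n$ is left multiplication by $x^n$ on the second factor and the identity on the others. By Fact 3, $\alpha_{f_n}=n\in\mathbb Z$, and $J\alpha_{f_n}=0$ exactly when $24\mid n$. Apply Theorems 1 and 2. ∎

*Proof of Corollary 2.* Part (i) follows from Theorem 1 and Lemma 1(b).

For (ii), let $X=S^2\cup_5D^3$. For $H=SO$, $SG$, or the identity component of $\mathrm{Top}$, the cell structure gives an exact sequence
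$$0\to\pi_3(H)/5\pi_3(H)\to[X,H]\to\{u\in\pi_2(H):5u=0\}\to0.$$
By Fact 3, $[X,SO]=\mathbb Z/5$ and $[X,SG]=0$. Theorem 1(A) therefore applies to every $f\in\mathcal D^2(U)$.

By Fact 4(c), $\pi_3(SO)\to\pi_3(\mathrm{Top})$ is injective with cokernel of order two. Hence it remains injective modulo $5$, and $[X,SO]\to[X,\mathrm{Top}]$ is injective. Lemma 1(b) supplies an $f$ with $\alpha_f\ne0$. By Theorem 2, this map is neither sup-approximable nor $W^{1,p}$-approximable for any $p>d-1$. ∎
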